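# From Geometry to Kernel: Nash's Theorem at Every Order

Claude

*Autonomous unpublished manuscript*

The derivatives of a Mercer kernel on the diagonal record the shape of the surface to which the data is mapped: the metric at first order, the extrinsic curvature at second order, and so on. We ask (1) which shapes, prescribed through a given order $k$, come from a Mercer kernel, and (2) whether this can be tested. For $k=1$ the answer is Nash's embedding theorem. For every $k$, we show that a smooth prescription on a compact manifold is realizable, together with all its small perturbations, exactly when it strictly satisfies every nontrivial quadratic integral inequality of order $k$. Finitely many features then suffice. Near a single interior point, it is enough that one Gram matrix be positive definite. For kernels of sufficiently small width, the corresponding strict pointwise test suffices globally in exactly three cases: order one, dimension one, and order two in dimension two. These are the cases of Hilbert's theorem on sums of squares. Beyond first order, the number of features needed cannot be bounded in terms of the manifold. Moreover, in a certain fixed dimension it is undecidable whether a flat torus has an isometric immersion with exactly prescribed normal curvature. Part 1 gives the existence theorems, and Part 2 their limits.

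## Part 1: Prescribing the Geometry of the Kernel Mapping

### 1.1 Overview

Burges (1998) expressed the metric of the feature surface in terms of the kernel, and used its positivity as a necessary test for Mercer's condition. He observed that by the theorem of Nash (1956) every Riemannian metric comes from some kernel. He also proposed studying the extrinsic geometry, using only quantities which the kernel determines. We take up the inverse problem for these quantities: if one chooses the metric, the extrinsic curvature and their higher analogues, is there a kernel which has them?

The closest earlier work is that of Gromov (1986, Section 3.1.5), who showed that the curvature form of a free isometric immersion can be increased by a suitably positive form, using $C^2$ maps. Upper bounds on extrinsic curvature are studied by Gromov (2022) and Petrunin (2024). Zhu (2013) computed the limiting higher order geometry of the heat kernel, Wang and Zhu (2013) corrected that kernel to be exactly isometric, and Potash (2013) approximated metrics using spectral kernels. We know of no earlier description of the set of attainable geometries beyond first order.

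Several of our tools are borrowed. The algebraic inversion in Lemma 1.1 is Nash's device, which Gromov (1986) developed into a general method. The use of convexity goes back to Nash as well (see Gromov, 2017). The duality is modeled on the moment problem (Haviland, 1936; Fialkow and Nie, 2010). Section 1.6 combines Nash's spirals with an iteration like that of Källén (1978).

Throughout, $M$ is a compact manifold of dimension $d\ge1$, and $k\ge1$. If $M$ has a boundary, we regard it as a domain in a larger manifold. Everything is $C^\infty$ unless stated otherwise, and $\alpha,\beta$ are multi-indices.

### 1.2 The Geometry of Order $k$

A *kernel* is a smooth symmetric function on $M\times M$. It is a *Mercer kernel* if it is positive semidefinite, or equivalently if it equals $K_\Phi(x,y)=\Phi(x)\cdot\Phi(y)$ for a smooth map $\Phi$ into a separable Hilbert space $\mathcal H$. In a chart, the *Gram matrix of order $k$* of a kernel is

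$$G_{\alpha\beta}(x)=\partial_x^\alpha\partial_y^\beta K(x,y)\big|_{y=x},\qquad |\alpha|,|\beta|\le k. \tag{1.1}$$

For $K_\Phi$ this is $\partial^\alpha\Phi\cdot\partial^\beta\Phi$.

**Definition 1.1**
Two kernels have the same *$k$-geometry* if their Gram matrices of order $k$ agree everywhere. We write $J_kK$ for the class of $K$, and $\mathcal J_k$ for the space of all classes, whether or not $K$ is Mercer. A geometry $T$ is *realized* by $\Phi$ if $T=J_kK_\Phi$.

Differentiation along the diagonal lets one move a derivative from $x$ to $y$. By induction on the total order, every derivative of $K$ of order at most $2k$ on the diagonal is a linear combination of derivatives of $G$. So $J_kK$ is just the Taylor expansion of $K$ along the diagonal through order $2k$.

Fix an auxiliary Riemannian metric. Since $K$ is symmetric,

$$K\big(\exp_x\tfrac v2,\ \exp_x(-\tfrac v2)\big)=\sum_{j=0}^k\frac{(-1)^j}{(2j)!}\,g_j(x)(v)+O(|v|^{2k+2}), \tag{1.2}$$

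where $g_j(x)$ is a form of degree $2j$ in $v$. The $g_j$ can be arbitrary. This identifies $\mathcal J_k$ with the Fréchet space of sections of $E=\bigoplus_{j\le k}\mathrm{Sym}^{2j}T^*M$. We put

$$s=\operatorname{rank}E=\sum_{j=0}^k\binom{d+2j-1}{2j},\qquad r=\binom{d+2k}{d}.$$

Note that $r\le2s$, and that $r/s\to1$ as $d\to\infty$ with $k$ fixed. Here are three examples.

**Plane wave:** On Euclidean space, $\cos(\xi\cdot(x-y))$ has $g_j(v)=(\xi\cdot v)^{2j}$. We call this geometry $\nu(\xi)$.

**Metric:** If $g_0=\|\Phi\|^2$ is constant, then $g_1$ is the induced metric.

**Extrinsic curvature:** If $\Phi$ is an immersion and $\nabla$ is the connection of the induced metric, then $\nabla^2\Phi$ is the second fundamental form. The 2-geometry determines the *normal curvature form* $q(v)=\|\nabla^2\Phi(v,v)\|^2$.

### 1.3 Free Maps

We call $\Phi$ *free* if the $r$ vectors $\partial^\alpha\Phi(x)$, $|\alpha|\le2k$, are linearly independent at every $x$. The $(r+d)\times r$ matrices of deficient rank have codimension $d+1$, and $r+d\ge2d+1$. So by transversality there is a free embedding of $M$ in $\mathbf R^{r+d}$.

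We use the following case of the Nash–Moser theorem (Hamilton, 1982, Theorem III.1.1.3 and Corollary II.2.2.7). Let $\mathcal P$ be a smooth nonlinear differential operator between vector bundles over $M$, defined on an open set of smooth sections. Suppose that each derivative $D\mathcal P(f)$ has a linear right inverse $V(f)$, and that $(f,h)\mapsto V(f)h$ is again a smooth differential operator. Then $\mathcal P$ is an open map.

**Lemma 1.1**
For each $N$, the map $\Phi\mapsto J_kK_\Phi$ is open on the set of free maps $M\to\mathbf R^N$.

**Proof** Given a kernel $h$, let $w(x)$ be the shortest vector satisfying

$$w(x)\cdot\partial^\beta\Phi(x)=\tfrac12\,\partial_y^\beta h(x,y)\big|_{y=x},\qquad|\beta|\le2k. \tag{1.3}$$

These conditions equate two jets, so they are independent of the chart. By freeness $w$ exists, and it is given by a smooth differential operator in $\Phi$ and $J_kh$, linear in the latter. By Taylor's theorem, $w(x)\cdot\Phi(y)-\frac12h(x,y)$ vanishes on the diagonal through order $2k$. Adding the same expression with $x$ and $y$ exchanged gives

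$$J_kK_{\Phi+w}=J_kK_\Phi+J_kh+J_kK_w. \tag{1.4}$$

The last term is quadratic in $w$, so $J_kh\mapsto w$ is the required right inverse. ∎

### 1.4 From Geometry to Kernel

**Definition 1.2**
A *test* of order $k$ is a continuous linear functional $Q$ on $\mathcal J_k$ such that $Q(J_kK_u)\ge0$ for every real function $u$.

In charts, a test is a valid inequality

$$\sum_{|\alpha|,|\beta|\le k}\int a_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta u\ \ge\ 0\qquad\text{for all }u,$$

whose coefficients may be distributions. One evaluates it on a geometry by substituting $G_{\alpha\beta}$ for $\partial^\alpha u\,\partial^\beta u$.

The *pointwise tests* $(\sum c_\alpha\partial^\alpha u(x))^2\ge0$ say that $G(x)$ is positive semidefinite, and they include Burges's test of the metric. There are others. On the unit circle, Wirtinger's inequality $\int(u'')^2\ge\int(u')^2$ forces the curvature $\kappa$ of a unit speed closed curve to satisfy $\int\kappa^2\ge2\pi$.

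**Theorem 1.1**
For $T\in\mathcal J_k$ the following are equivalent.

(a) $Q(T)>0$ for every nonzero test $Q$.

(b) $T$ is realized by a free embedding in $\mathbf R^N$, for some finite $N$.

(c) $T$ is realized by a free map into $\mathcal H$.

(d) Every geometry in some neighborhood of $T$ is realized by a map into $\mathcal H$.

Furthermore, $T$ is a limit of realizable geometries if and only if $Q(T)\ge0$ for every test.

**Proof** Let $\mathcal F$ be the set of geometries satisfying (b). It is nonempty, and it is open by Lemma 1.1. Taking the direct sum of two maps adds their geometries, and the sum is a free embedding if one summand is. Hence $\mathcal F$ is a convex cone whose closure contains every $J_kK_u$.

For $\Phi:M\to\mathcal H$, the projections of $\Phi$ on the first $N$ coordinates converge to $\Phi$ in $C^\infty$, because each derivative has compact range. So every test is nonnegative on $J_kK_\Phi$.

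(a)⇒(b): If $T\notin\mathcal F$, the Hahn–Banach theorem gives a nonzero continuous $Q$ with $Q\ge0$ on $\mathcal F$ and $Q(T)\le0$. This $Q$ is a test, contradicting (a).

(b)⇒(c) is immediate.

(c)⇒(d): Write $\Phi=\Phi_1\oplus\Phi_2$, where $\Phi_1$ consists of the first $N$ coordinates. For large $N$ it is free. Apply Lemma 1.1 to $\Phi_1$, keeping $\Phi_2$ fixed.

(d)⇒(a): A nonzero linear functional which is nonnegative on a neighborhood of $T$ is positive at $T$.

For the last statement, necessity follows from continuity. Conversely, if $T$ passes all tests and $W\in\mathcal F$, then $T+\delta W$ satisfies (a) for every $\delta>0$. ∎

The implication (c)⇒(b) extends Burges's observation that infinitely many features are never needed to produce a metric. Any free kernel has a finite dimensional counterpart with exactly the same geometry through order $k$.

At infinite order no strictness is needed.

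**Corollary 1.1**
A kernel $K$ agrees with some Mercer kernel to infinite order on the diagonal if and only if $Q(J_kK)\ge0$ for all tests $Q$ of all orders $k$.

**Proof** Necessity was shown above. Conversely, fix a finite atlas. By Theorem 1.1 there are Mercer kernels $K_m$ whose derivatives of order at most $2m$ on the diagonal are within $1/m$ of those of $K$. The Cauchy–Schwarz inequality bounds $|\partial_x^\alpha\partial_y^\beta K_m(x,y)|^2$ by $G^{(m)}_{\alpha\alpha}(x)G^{(m)}_{\beta\beta}(y)$, which is bounded in $m$. So a subsequence converges in $C^\infty(M\times M)$, and its limit is the required kernel. ∎

One can also leave the position of the origin unprescribed. At order two this gives a criterion for the problem considered by Gromov.

**Corollary 1.2**
Let $g$ be a Riemannian metric on $M$ with connection $\nabla$, and let $q$ be a field of quartic forms. Consider all nonzero pairs $(A,B)$ of symmetric tensor distributions such that
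$$\langle A,(du)^2\rangle+\langle B,(\nabla^2u)^2\rangle\ge0\qquad\text{for all }u.$$
If $(M,g)$ has an isometric immersion in $\mathcal H$ with normal curvature form $q$, then $\langle A,g\rangle+\langle B,q\rangle\ge0$ for all these pairs. If all these inequalities are strict, then $(M,g)$ has a smooth isometric embedding in some $\mathbf R^N$ with normal curvature form $q$.

**Proof** For necessity, sum over the components of the immersion. For sufficiency, use $g$ as the auxiliary metric. The pair $(\|d\Phi(v)\|^2,\|\nabla^2\Phi(v,v)\|^2)$ is a continuous linear function $\pi$ of $J_2K_\Phi$. By (1.2), $\pi(0,g_1,g_2)=(g_1,\,g_2+Dg_1)$ for a linear differential operator $D$. So $\pi$ is onto, hence open, and $\pi(\mathcal F)$ is an open convex cone. If $(g,q)$ lay outside it, a separating functional would be one of the pairs $(A,B)$ and would violate strictness. ∎

### 1.5 The Local Problem

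Near a single point, the strict pointwise test is sufficient. The next theorem extends the smooth local isometric embedding theorem (Greene, 1970) to all orders.

**Theorem 1.2**
If the Gram matrix of $T\in\mathcal J_k$ is positive definite at an interior point $x_0$, then $T$ is realized on a neighborhood of $x_0$ by an embedding in $\mathbf R^r$. The statement is false with $\mathbf R^r$ replaced by $\mathbf R^N$, $N<s$.

**Proof** Work in a chart with $x_0=0$, and let $K$ represent $T$. For $m=k+1,\dots,2k$ in turn, add $\lambda_m(-1)^m|x-y|^{2m}$ to $K$. This does not change $T$. In the Gram matrix of order $m$ at $0$ it changes only the block $|\alpha|=|\beta|=m$. Since $|v|^{2m}$ is a multiple of $\int_{S^{d-1}}(\xi\cdot v)^{2m}d\xi$, the change is a positive multiple of the positive definite matrix $\lambda_m\int_{S^{d-1}}\xi^{\alpha+\beta}d\xi$. By taking each $\lambda_m$ large, we may therefore assume that the Gram matrix $\Gamma$ of order $2k$ at $0$ is positive definite.

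Define
$$\Phi(x)=\Gamma^{-1/2}\big(\partial_y^\beta K(x,0)\big)_{|\beta|\le2k}\in\mathbf R^r .$$
This map is free near $0$. The Taylor series of $h=K-K_\Phi$ contains only monomials $x^\alpha y^\beta$ with both $|\alpha|>2k$ and $|\beta|>2k$. So $h$ vanishes to order at least $4k+2$ at $(0,0)$.

Suppose now that $T-J_kK_\Phi=J_kh$, where $h$ vanishes to order $m\ge4k+2$. The correction (1.3) is $w=O(|x|^{m-2k})$, which does not affect freeness at $0$. By (1.4), the error of $\Phi+w$ is represented by $-K_w$, which vanishes to order $2m-4k>m$. Repeating this step and applying Borel's lemma, we obtain a map $\Phi$ which is a free embedding on a small closed ball, and for which the section $T-J_kK_\Phi$ vanishes to infinite order at $0$.

Let $\chi$ be a cutoff equal to 1 near $0$. Then $\chi(x/\delta)(T-J_kK_\Phi)\to0$ in $C^\infty$ as $\delta\to0$. By Lemma 1.1 on the ball, for small $\delta$ the sum of this section and $J_kK_\Phi$ is realized by an embedding in $\mathbf R^r$. That sum equals $T$ near $0$.

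Finally, the $m$-jet of $J_kK_\Phi$ at $0$ is a polynomial function of the $(m+2k)$-jet of $\Phi$. If $N<s$, then $N\binom{m+2k+d}{d}<s\binom{m+d}{d}$ for large $m$, so the attainable $m$-jets have measure zero. Those with positive definite Gram matrix form a nonempty open set. ∎

### 1.6 Narrow Kernels

There is one regime in which the global criterion becomes explicit. For $T=(g_0,\dots,g_k)$ put

$$T_\epsilon=(g_0,\ \epsilon^{-2}g_1,\ \dots,\ \epsilon^{-2k}g_k).$$

For a translation invariant kernel, this is the effect of multiplying the width by $\epsilon$. Let $L_x$ be the linear functional on polynomials of degree at most $2k$ in $\xi\in T_x^*M$ which vanishes on odd polynomials and satisfies $L_x((\xi\cdot v)^{2j})=g_j(x)(v)$.

**Theorem 1.3**
(i) Suppose that $L_x(p)>0$ for every $x$ and every nonzero polynomial $p\ge0$ of degree at most $2k$. Then for all small $\epsilon$, $T_\epsilon$ is realized by an embedding in $\mathbf R^N$, where $N=4s(d+1)+r+d$.

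(ii) If $T_\epsilon$ is realizable in $\mathcal H$ along a sequence $\epsilon\to0$, then $L_x(p)\ge0$ for all such $x$ and $p$.

For $k=1$ and $T=(1,g)$, multiplying the map in (i) by $\epsilon$ gives an isometric embedding of $(M,g)$.

**Proof** (i) The hypothesis says that $T(x)$ is interior to the convex cone generated by the $\nu(\xi)$. Subtract from $T(x)$ a small multiple of the sum of $s$ such vectors which span $E_x$, and apply Carathéodory's theorem to the remainder. This writes $T(x)=\sum_{a=1}^{2s}c_a\nu(\xi_a)$, where $c_a>0$ and the $\nu(\xi_a)$ span. Choose functions $f_a$ with $df_a(x)=\xi_a$. Because the vectors span, the representation extends to a neighborhood with smooth positive weights.

Refine the resulting cover into $d+1$ families, each consisting of disjoint open sets, and let $U_0,\dots,U_d$ be their unions. On $U_i$ we then have
$$T=\sum_{a=1}^{2s}c_{ia}\,\nu(df_{ia}),$$
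together with a smooth right inverse $R_i$ of the bundle map $(c_a)\mapsto\sum_ac_a\nu(df_{ia})$. Choose $\chi_i$ supported in $U_i$ with $\sum\chi_i^2=1$. For a uniformly small section $S$ of $E$, set

$$A_{ia}=\chi_i\sqrt{c_{ia}+(R_iS)_a},\qquad K^S(x,y)=\sum_{i,a}A_{ia}(x)A_{ia}(y)\cos\frac{f_{ia}(x)-f_{ia}(y)}{\epsilon}.$$

This is a Mercer kernel with $4s(d+1)$ features. Evaluate it at the points $\exp_x(\pm\epsilon v/2)$. The Taylor coefficients in $v$ are polynomials in $\epsilon$, and at $\epsilon=0$ they are those of $\sum A_{ia}^2\cos(df_{ia}(v))$. Hence

$$J_kK^S=\big(T+S+\epsilon\,\mathcal E_\epsilon(S)\big)_\epsilon, \tag{1.5}$$

where $\mathcal E_\epsilon$ is a smooth differential operator of order at most $2k$, polynomial in $\epsilon$.

Let $W$ be the geometry of a free embedding in $\mathbf R^{r+d}$. Note that $W_{1/\epsilon}$ stays bounded as $\epsilon\to0$. Define
$$S_0=0,\qquad S_{m+1}=-\epsilon\,\mathcal E_\epsilon(S_m)-\epsilon W_{1/\epsilon}.$$
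By induction on $m$, we have $S_m=O(\epsilon)$ and $S_{m+1}-S_m=O(\epsilon^{m+1})$ in every $C^l$ norm. Taking $m=2k+1$ in (1.5) gives

$$T_\epsilon-J_kK^{S_m}=\epsilon W+(S_{m+1}-S_m)_\epsilon=\epsilon\,\big(W+O(\epsilon)\big)$$

in every $C^l$ norm. By Lemma 1.1, for small $\epsilon$ the right side is realized by an embedding in $\mathbf R^{r+d}$. Its direct sum with the features of $K^{S_m}$ realizes $T_\epsilon$.

(ii) In a chart, the vector $v$ in (1.2) corresponding to a pair $(x,y)$ is $x-y+O(|x-y|^2)$. So if $J_kK=T_\epsilon$ and $|\alpha|+|\beta|\le2k$, then

$$\epsilon^{|\alpha|+|\beta|}\,\partial_x^\alpha\partial_y^\beta K\big|_{y=x}=L_x\big((i\xi)^\alpha(-i\xi)^\beta\big)+O(\epsilon). \tag{1.6}$$

We may assume that $p$ is even. If $\Phi$ realizes $T_\epsilon$ and $\chi$ is supported in an interior chart, Plancherel's theorem gives $\int\chi\Phi\cdot p(-i\epsilon\partial)(\chi\Phi)\,dx\ge0$. By (1.6) this integral tends to $\int\chi^2L_x(p)\,dx$. Since $\chi$ is arbitrary, $L_x(p)\ge0$. ∎

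#### 1.6.1 Hilbert's Three Cases

Call $T$ *positive on squares* if $L_x(p^2)>0$ for every $x$ and every nonzero $p$ of degree at most $k$. This is the strict pointwise test in the limit of small width. By (1.6), it makes the Gram matrix of $T_\epsilon$ positive definite everywhere for small $\epsilon$, so that $T_\epsilon$ is realizable near each interior point.

**Corollary 1.3**
If $k=1$, or $d=1$, or $d=k=2$, then for every $T$ which is positive on squares, $T_\epsilon$ is realizable on $M$ for all small $\epsilon$. In every other case, and on every $M$, there is a $T$ which is positive on squares but for which $T_\epsilon$ is not realizable for any sufficiently small $\epsilon$.

**Proof** In the three cases, every nonnegative polynomial of degree at most $2k$ in $d$ variables is a sum of squares (Hilbert, 1888), so Theorem 1.3(i) applies.

In the other cases we need an *even* polynomial $p\ge0$ which is not a sum of squares. For $d\ge2$ and $k\ge3$, take Motzkin's polynomial $\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2+1$ (see Reznick, 2000). For $d\ge3$ and $k=2$, take

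$$p=\xi_3^4+(\xi_1^2-1)^2+2\xi_2^2(\xi_1^2+1)-4(\xi_1^2-1)\xi_2\xi_3 .$$

This is the form $W^4+X^2Y^2+Y^2Z^2+Z^2X^2-4XYZW$ of Choi and Lam (1977), which is nonnegative and not a sum of squares, dehomogenized by $(X,Y,Z,W)=(\xi_1+1,\xi_1-1,\xi_2,\xi_3)$.

The cone of sums of squares of degree at most $2k$ is closed, so some functional $L$ is nonnegative on it and negative on $p$. Average $L$ under $\xi\mapsto-\xi$, and add a small multiple of a Gaussian integral. It is then positive on nonzero squares and still negative on $p$. Using a cutoff, interpolate between this $L$ in a chart and the Gaussian moments of the auxiliary metric elsewhere. Theorem 1.3(ii) applies to the resulting $T$. ∎

## Part 2: What Is Lost Beyond First Order

### 1.7 Overview

Nash's theorem has two further features: the number of coordinates is bounded in terms of $d$, and the hypothesis can be checked by inspection. Theorem 1.1 has neither. We now show that for general $k$ both losses are unavoidable.

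### 1.8 The Number of Features

**Proposition 1.1**
For every $N$ there is a 2-geometry on the sphere $S^2$ which satisfies conditions (a)–(d) of Theorem 1.1 but is not realizable in $\mathbf R^N$.

**Proof** Choose $n\ge1$ with $2n+1>N$, and put $\lambda=n(n+1)$. Let $T$ be the geometry of the map given by an orthonormal basis of the spherical harmonics of degree $n$, scaled to have unit length. For $W\in\mathcal F$ and $\delta>0$, the geometry $T+\delta W$ satisfies (a).

Suppose that it is realized by $\Phi_\delta:S^2\to\mathbf R^N$ along a sequence $\delta\to0$. The Gram matrix bounds $\Phi_\delta$ in $C^2$, and it shows that $\|\Delta\Phi_\delta+\lambda\Phi_\delta\|\to0$. So a subsequence converges in $C^1$. The limit has unit length, its components are harmonics of degree $n$, and its metric is a positive multiple of the round one. Every such map spans exactly $2n+1$ dimensions (Calabi, 1967; do Carmo and Wallach, 1971), a contradiction. ∎

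### 1.9 A No-Go Theorem

Let $\mathbf T^d=\mathbf R^d/2\pi\mathbf Z^d$. We consider constant geometries on $\mathbf T^d$, given by forms with integer coefficients.

**Theorem 1.4**
(i) There is a dimension $d$ for which no algorithm decides, given a positive definite quadratic form $g$ and a quartic form $q$, whether $(\mathbf T^d,g)$ has a smooth isometric immersion in some Euclidean space with normal curvature form $q$. The same holds for $C^2$ immersions in $\mathcal H$. Both statements remain true when the input is restricted to pairs which are realizable on the universal cover.

(ii) There is a dimension $d$ for which no algorithm distinguishes the constant 24-geometries on $\mathbf T^d$ which satisfy conditions (a)–(d) of Theorem 1.1 from those which are not realizable at all.

We prove (i) here and (ii) in the Appendix. Both rest on the negative solution of Hilbert's tenth problem: for some fixed $n$, no algorithm decides whether a polynomial $P\in\mathbf Z[x_1,\dots,x_n]$ of degree at most four has an integer root (Matiyasevich, 1993). Discarding $P=0$ and multiplying by a power of $2x_1+1$, we may take the degree to be exactly four.

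The link with geometry is Parseval's identity. For a $C^j$ map $\Phi:\mathbf T^d\to\mathcal H$, put $\mu(\xi)=\|\hat\Phi(\xi)\|^2$. Then

$$\operatorname{mean}\|\partial_v^j\Phi\|^2=\sum_{\xi\in\mathbf Z^d}\mu(\xi)(\xi\cdot v)^{2j}. \tag{1.7}$$

Conversely, for any finitely supported $\mu\ge0$, the map

$$\theta\mapsto\big(\sqrt{\mu(\xi)}\cos\xi\cdot\theta,\ \sqrt{\mu(\xi)}\sin\xi\cdot\theta\big)_\xi \tag{1.8}$$

has the constant geometry $\sum\mu(\xi)\nu(\xi)$.

We thus have a truncated moment problem on a lattice; see Infusino et al. (2017) for a one dimensional version. Optimization over such lattices is known to be undecidable (Jeroslow, 1973). The difficulty here is that we must write down every moment without knowing the root of $P$, or even its size. We do this by placing some of the mass at infinity.

#### 1.9.1 An Auxiliary Variety

Take coordinates $\eta=(u,a,y,z,w)$, where $u=(u_\alpha)_{1\le|\alpha|\le4}$, and write $x_1,\dots,x_n$ for the $u_\alpha$ with $|\alpha|=1$. Let $V$ be the real variety

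$$u_\alpha=x^\alpha,\qquad ay=12P(x),\qquad w=az .$$

It is defined by equations of degree at most two in $\eta$, since each $u_\alpha$ with $|\alpha|>1$ is a product of two others, and $P$ is affine in $u$. Put

$$\ell(a)=(a+1)(a-1)(a-2)(a-3).$$

The only integer at which $\ell$ is negative is $0$. Also, $V$ has an integer point with $a=0$ exactly when $P$ has an integer root.

Let $Z$ be the finite set of points of $V$ with $\ell(a)=0$ and $x_1,\dots,x_n,z\in\{0,\dots,16\}$. These are integer points.

**Lemma 1.2**
If a polynomial $F(\eta)$ of degree at most four vanishes on $Z$, then $F=\ell(a)h(y,z)$ on $V$ for some polynomial $h$.

**Proof** Substitute $u_\alpha=x^\alpha$, $w=az$ and $y=12P/a$. This gives $F=\sum_{i=-4}^4c_i(x,z)a^i$. Inspection of a single monomial shows that for $0\le j\le4$ the coefficient $c_{4-j}$ has degree at most $4j$ in $x$, and that $P^j$ divides $c_{-j}$.

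At each root of $\ell$, $F$ is a polynomial of degree at most 16 in $(x,z)$ which vanishes on the grid, so it vanishes identically. Therefore
$$F=\ell(a)\sum_{j=0}^4b_j(x,z)\,a^{-j}$$
with polynomials $b_j$. Comparing coefficients from the highest power of $a$ downwards shows that $b_j$ has degree at most $4j$ in $x$. Comparing from the lowest power upwards, and using $\ell(0)\ne0$, shows that $P^j$ divides $b_j$. Hence $b_j=(12P)^jh_j(z)$, and the identity holds for $a\ne0$ with $h=\sum y^jh_j(z)$.

As a polynomial in $(x,a,y,z)$, the difference $F-\ell h$ thus becomes divisible by $ay-12P$ after multiplication by a power of $a$. Since $a$ does not divide $ay-12P$, the difference is itself divisible by it. So the identity holds on all of $V$. ∎

#### 1.9.2 The Moments

Let $e$ be the vector with $z=1$, $w=4$ and all other coordinates zero. For $F$ of degree at most four, with homogeneous quartic part $F_4$, define

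$$m(F)=\sum_{\eta\in Z}F(\eta)+\tau F_4(e). \tag{1.9}$$

Here $\tau$ is the least positive integer for which $m(81z^4-w^4)<0$.

If $\eta_z$ is the point of $V$ with $x=0$, $a=4$ and a given integer $z$, then $F_4(e)=\lim_{z\to\infty}z^{-4}F(\eta_z)$. So $m$ lies in the closure of the cone $\mathcal C$ of finite positive combinations of evaluations at integer points of $V$.

*If $P$ has no integer root, then $m$ is not integration against a positive measure on the lattice.* The functional $m$ annihilates the squares of the equations of $V$, so such a measure would be carried by $V$. At the integer points of $V$ we have $\ell\ge0$, and $m(\ell)=0$. So the measure would be carried by points with $\ell(a)=0$, where $|w|\le3|z|$. This contradicts the choice of $\tau$.

*If $P$ has an integer root $x^*$, then $m\in\mathcal C$.* Otherwise $m$ is on the relative boundary of $\mathcal C$. There is then an $F$ with $m(F)=0$ which is nonnegative, and not identically zero, on the integer points of $V$. All terms of (1.9) are nonnegative, so $F$ vanishes on $Z$, and $F=\ell h$ by Lemma 1.2. The points with $x=x^*$ and $a=0$ have arbitrary $y$ and $z$, so $h\le0$ on $\mathbf Z^2$. The points with $a=4$ give $h(3P(x),z)\ge0$. Thus $h$ vanishes for infinitely many $y$ and all integers $z$. So $h=0$, a contradiction.

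*In either case, $m$ is a finite positive combination of evaluations at real points.* Otherwise the same argument gives $F=\ell h$, nonnegative and not identically zero on $V$. Since $\ell$ changes sign at $a=3$, we get $h(4P(x),z)=0$ for all $x,z$. Again $h=0$.

#### 1.9.3 Completing the Proof

Add one coordinate, so that frequencies are $\xi=(\xi_0,\eta)$. The resulting dimension $d$ depends only on $n$. For $v=(v_0,v')$ put

$$g(v)=m\big((v_0+v'\cdot\eta)^2\big),\qquad q(v)=m\big((v_0+v'\cdot\eta)^4\big).$$

These forms have integer coefficients computable from $P$. The functions $1,x^\alpha,a,P/a,z,az$ are linearly independent on $Z$, so $g$ is positive definite. The map (1.8), with frequencies $(1,\eta)$, always realizes $(g,q)$ on $\mathbf R^d$. If $P$ has an integer root, it can be chosen to descend to the torus.

Conversely, let $\Phi:\mathbf T^d\to\mathcal H$ be a $C^2$ realization. Since $g$ is constant, $q(v)=\|\partial_v^2\Phi\|^2$. By (1.7), $\sum_{\xi\ne0}\mu(\xi)p(\xi)=m(p(1,\eta))$ for every form $p$ of degree two or four. In particular,

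$$\sum_{\xi\ne0}\mu(\xi)(\xi_0^4-\xi_0^2)=0,\qquad\sum_{\xi\ne0}\mu(\xi)(1-\xi_0^2)|\eta|^2=0 .$$

The first equation forces $|\xi_0|\le1$ at every nonzero frequency of $\Phi$, and the second then forces $\xi_0=\pm1$. Replacing $\xi$ by $\xi_0\xi$, we obtain a positive measure on the lattice which represents $m$. So $P$ has an integer root. This proves Theorem 1.4(i). ∎

### 1.10 Conclusions and Discussion

The metric is the first member of a sequence of quantities that a kernel determines, and we have described the interior and the closure of the set of their possible values at every order. Strict pointwise positivity is sufficient locally. Globally one must also respect integral inequalities, which for narrow kernels reduce to nonnegative polynomials. All of this applies equally to smooth Gaussian fields, for which $G(x)$ is the covariance of the derivatives at $x$. The first order case is used in that setting by Adler and Taylor (2007).

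Theorem 1.1 does not settle geometries which satisfy some nonzero test with equality. Theorem 1.4(i) shows that no algorithm can settle all of them, even at order two. This obstruction concerns exact realization, and the dimension involved is large. We do not know whether condition (a) is decidable for constant geometries of order two, nor where the best local dimension lies between $s$ and $r$. We have also not addressed which of the attainable geometries give good generalization.

### 1.11 Appendix

**Proof of Theorem 1.4(ii):** Use frequencies $\xi=(a,y,t_1,t_2,x)\in\mathbf Z^{n+4}$, and put

$$\Pi=(2t_1t_2+1)(1+x_1^2)P(x)P(-x),\qquad b=ay-\Pi,\qquad\Lambda=(a^2-2b^2)^2-1 .$$

The polynomial $\Lambda$ is even and has degree 48. At an integer point it is negative exactly when $a=b=0$. So it takes a negative value on the lattice if and only if $P$ has an integer root.

We claim that a polynomial $F$ of degree at most 48 which vanishes at all integer zeros of $\Lambda$ is a multiple of $\Lambda$. Choose an integer point $x^0$ at which $c=(1+x_1^2)P(x)P(-x)$ is nonzero. The powers of $1+\sqrt2$ are periodic modulo $2c$. Hence each of the conics $a^2-2b^2=\pm1$ has infinitely many integer points with $a$ prime to $2c$.

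For such a point, the congruence $\Pi\equiv-b\pmod a$ has a solution with $x=x^0$ and $t_2=1$. Every $(t_1,t_2,x)$ in the same residue class gives an integer zero of $\Lambda$, with $y=(b+\Pi)/a$. So the polynomial $a^{48}F(a,(b+\Pi)/a,t_1,t_2,x)$ vanishes identically in $(t_1,t_2,x)$ at infinitely many points of each conic. Both conics are irreducible, so it is divisible by $(a^2-2b^2)^2-1$. Thus $\Lambda$ divides $a^{48}F$. Since $a$ does not divide $\Lambda$, the claim follows.

By enumeration and linear algebra we can therefore compute a finite set $Z$ of integer zeros of $\Lambda$ which has the same property. Let $e$ be the unit vector in the direction of $x_1$. On even polynomials of degree at most 48 define

$$m(F)=\sum_{\xi\in Z}F(\xi)+\tau F_{48}(e),$$

where the positive integer $\tau$ is chosen so that $m(F^*)<0$ for $F^*=(2a^2+y^2)^{24}-x_1^{48}$. The leading part of $\Lambda$ is divisible by $t_1$, so $m(\Lambda)=0$. Let $T$ be the constant geometry with $g_j(v)=m((\xi\cdot v)^{2j})$, $j\le24$.

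Suppose that $P$ has no integer root. If $T$ were realizable, then by (1.7) $m$ would be represented by a positive measure on the lattice. Since $\Lambda\ge0$ there and $m(\Lambda)=0$, the measure would be carried by the zeros of $\Lambda$. At these points $|b|\le|a|$, so
$$x_1^2\le|\Pi|\le|ay|+|a|\le2a^2+y^2 .$$
Hence $F^*\ge0$ on the support, contradicting $m(F^*)<0$.

Suppose instead that $P$ has an integer root, and let $F\ne0$ be even, of degree at most 48, and nonnegative on the lattice. Then $m(F)\ge0$. Equality would make $F$ a multiple of $\Lambda$, which is impossible because $\Lambda$ takes both signs. So $m$ is interior to the cone generated by the lattice evaluations.

We can therefore represent $m$ by a finitely supported measure which is positive on the whole grid $\{0,\dots,48\}^{n+4}$. The corresponding map (1.8) is free, since no nonzero polynomial of degree at most 48 vanishes on that grid. Thus $T$ satisfies condition (c). An algorithm as in (ii) would decide whether $P$ has an integer root. ∎
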